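# THE OPTIMAL LARGE-DEVIATIONS RATE FOR STOCHASTIC ROOT FINDING UNDER A SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the probability of missing an $\varepsilon$-root can decay with the simulation budget $T$. The function $g:[0,1]^q\to\mathbf R^q$ has integer smoothness $s\ge1$ with constant $L$, satisfies the Poincaré–Miranda sign condition, and is observed with independent Gaussian errors of variance $\sigma^2$. It need not be monotone. We show that the best exponential rate in $T$ that a sampling plan can guarantee is $(1+o(1))\,\varepsilon^2/(2\sigma^2\Lambda^2)$ as $L/\varepsilon\to\infty$ with $q$ and $s$ fixed. Here $\Lambda=\log\log(L/\varepsilon)$ if $q=1$, and $\Lambda=(q/s)\log(L/\varepsilon)$ if $q\ge2$. An explicit plan attains this rate, and no adaptive or randomized plan improves its leading constant. For Lipschitz functions, fixed designs lose a factor of order $(L/\varepsilon)^q$ instead of $\Lambda^2$, and so does every plan for the parallel simulation-optimization problem.

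## 1 INTRODUCTION AND MOTIVATION

In a stochastic root-finding problem (SRFP), one solves $g(x)=0$ using simulated estimates of $g$. A proposed solution $X$ is judged by its *quality gap* $\|g(X)\|$. Pasupathy (2009) studies sample average approximation (SAA) for SRFPs and compares each result with its counterpart for simulation-optimization problems (SOPs). His Theorem 6 gives a sample size that makes a gap above $\varepsilon$ exponentially unlikely. His Section 6 asks for the sampling plan that maximizes the decay rate of this probability when the budget must pay for both sampling and searching.

We study the worst-case form of that question.

- **Q.1** What is the largest rate that a sampling plan can guarantee?
- **Q.2** Which plan attains it, and what budget does that plan need?
- **Q.3** Can a fixed design attain it, and is the answer the same for SOPs?

Two benchmarks set the scale. Let $g$ be $L$-Lipschitz and put $N=L/\varepsilon$. SAA on a covering grid guarantees a rate of order $\varepsilon^2/(\sigma^2N^q)$. Without noise, an $\varepsilon$-root can be found with $O(N^{q-1})$ evaluations when $q\ge2$, which is optimal (Hirsch, Papadimitriou, and Vavasis 1989; Chen and Deng 2008). Dividing the budget equally among those evaluations guarantees a rate of order $\varepsilon^2/(\sigma^2N^{q-1})$. We show that the true loss is a squared logarithm, and we find its constant.

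For SOPs, budget allocation is studied by Glynn and Juneja (2004) and Royset and Szechtman (2013). Optimal failure exponents are studied by Komiyama, Tsuchiya, and Honda (2022) for finitely many alternatives, and by van Parys (2026) for convex problems. In one-dimensional *monotone* noisy search, the rate does not deteriorate with the grid size (Gretta and Price 2023).

The closest work concerns choosing a good coin from an infinite supply in which a fixed fraction is good. Grossman and Moshkovitz (2016) introduced moving rejection thresholds for that problem. Gong and Sellke (2023) proved that its optimal failure probability is $\exp(-(c+o(1))T/\log^2T)$. The moving threshold in Section 4 and the slowly drifting means in Section 5 come from this line of work. Root finding raises two further difficulties. Good points may be very rare, so candidates cannot be drawn at random. Also, a lower bound must fit the drifting means to one smooth function whose root is forced by topology.

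Section 2 states the problem and Section 3 the main results. Section 4 constructs the plan, Section 5 proves the converse, and Section 6 contains closing remarks.

## 2 PROBLEM STATEMENT AND NOTATION

Fix integers $q,s\ge1$ and let $\mathfrak D=[0,1]^q$. The class $\mathcal G$ consists of the maps $g:\mathfrak D\to\mathbf R^q$ such that $g$ and its partial derivatives of order less than $s$ are $L$-Lipschitz, and
$$g^i(x)\le0\ \text{ if } x^i=0,\qquad g^i(x)\ge0\ \text{ if } x^i=1,\qquad i=1,\dots,q.\tag{1}$$
The case $s=1$ is that of $L$-Lipschitz maps. By the Poincaré–Miranda theorem, every $g\in\mathcal G$ has a root.

**Given:** A budget of $T$ calls to a simulation. Call $t$, made at $x_t\in\mathfrak D$, returns $g(x_t)+\xi_t$. The function $g\in\mathcal G$ is unknown, and the $\xi_t$ are independent $\mathcal N(0,\sigma^2I_q)$ vectors, with $\sigma>0$.

**Find:** A point $X_T\in\mathfrak D$ with $\|g(X_T)\|\le\varepsilon$.

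A *plan* $\mathcal P$ specifies, for each $T$, measurable rules for choosing $x_1,\dots,x_T$ and $X_T$ from earlier observations. It may randomize, and it may depend on $q,s,L,\sigma,\varepsilon$. Its rate at $g$ and the optimal rate are
$$I(\mathcal P,g)=\liminf_{T\to\infty}-\frac1T\log\Pr\{\|g(X_T)\|>\varepsilon\},\qquad I^*=\sup_{\mathcal P}\inf_{g\in\mathcal G}I(\mathcal P,g).$$

We use the following conventions: (i) $\|\cdot\|$ is the Euclidean norm, and superscripts denote coordinates; (ii) constants, including those in $O(\cdot)$, depend only on $q$ and $s$; (iii) $N=L/\varepsilon$; and (iv)
$$\Lambda=\begin{cases}\log\log N,&q=1,\\ (q/s)\log N,&q\ge2.\end{cases}$$

Both halves of the proof use the standard updating identity for vectors $y_1,\dots,y_n$ with running averages $\bar y_k$:
$$\min_z\sum_{k=1}^n\|y_k-z\|^2=\sum_{k=2}^n\frac{k-1}{k}\|y_k-\bar y_{k-1}\|^2=\sum_{k=2}^nk(k-1)\|\bar y_k-\bar y_{k-1}\|^2.\tag{2}$$

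## 3 THE OPTIMAL RATE

The main result answers Q.1.

**Theorem 1.** *There are constants $C$ and $N_0$ such that, for $N\ge N_0$,*
$$\left(1-\frac{C}{\Lambda^{2/3}}\right)\frac{\varepsilon^2}{2\sigma^2\Lambda^2}\ \le\ I^*\ \le\ \left(1+\frac{C\log\Lambda}{\Lambda}\right)\frac{\varepsilon^2}{2\sigma^2\Lambda^2}.$$

Spending the entire budget at one point estimates $g$ there to within $\varepsilon$ with rate $\varepsilon^2/(2\sigma^2)$. Theorem 1 says that having to search costs a further factor of $\Lambda^2$.

For $q=1$, $\Lambda$ is essentially the logarithm of the cost of noise-free bisection. For Lipschitz maps with $q\ge2$, one might therefore expect $\log N^{q-1}$. The correct value is $\log N^q$, because a few misleading observations can carry a root through any wall of sampled points.

The next result answers Q.3. Its proof is a standard hidden-ball argument, and we include it for comparison.

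**Theorem 2.** *Let $s=1$ and let $N$ be sufficiently large. In each of the following cases, the worst-case rate is $O(\varepsilon^2/(\sigma^2N^q))$.*

1. *The class is $\mathcal G$, and the points $x_1,\dots,x_T$ are fixed in advance.*
2. *The plan is arbitrary, and (1) is replaced by the promise that $g$ has a root.*
3. *The plan is arbitrary, and the task is to minimize an $L$-Lipschitz $f:\mathfrak D\to\mathbf R$ to within $\varepsilon$, with independent $\mathcal N(0,\sigma^2)$ errors.*

The parallel between SRFPs and SOPs therefore fails for large deviations. The gain in Theorem 1 needs both adaptive sampling and a condition that forces a root.

## 4 SAMPLE SIZING AND AN OPTIMAL PLAN

The plan divides the budget into $B$ batches of $b=\lfloor T/B\rfloor$ calls, where $B$ does not depend on $T$. Each batch is taken at a single point, and its mean is called a *reading*. Batching is used similarly by Komiyama, Tsuchiya, and Honda (2022). One rule decides how long to stay at a point, and another decides where to go next.

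For the first rule, fix $\eta,a>0$ and put
$$w_k=\sqrt{k(k-1)},\qquad \beta_1=\eta,\qquad \beta_k=\beta_{k-1}+a/w_k\quad(k\ge2).$$
Then $\beta_k\le\eta+a(1+\log k)$.

A *trial* at $x$ takes readings $y_1,y_2,\dots$ at $x$. It finishes at the first $n$ with $\|\bar y_n\|>\beta_n$, and *reports* the last reading $y_n$. Every report has norm greater than $\eta$. This is clear for $n=1$. For $n>1$, it holds because $\bar y_n$ is a convex combination of $\bar y_{n-1}$ and $y_n$, and $\|\bar y_{n-1}\|\le\beta_{n-1}$.

**Lemma 1.** *If a trial finishes after $n$ readings, then $\sum_{k=1}^n\|y_k-z\|^2\ge a^2(n-1)$ for every $z\in\mathbf R^q$.*

*Proof.* Put $\rho_k=\|\bar y_k\|$. By (2) and the inequality $u^2\ge2au-a^2$, the sum is at least
$$\sum_{k=2}^nw_k^2(\rho_k-\rho_{k-1})^2\ge2a\sum_{k=2}^nw_k(\rho_k-\rho_{k-1})-a^2(n-1).$$
We have $w_1=0$, $\rho_n>\beta_n$, and $\rho_k\le\beta_k$ for $k<n$. Summation by parts gives
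$$\sum_{k=2}^nw_k(\rho_k-\rho_{k-1})=\sum_{k=2}^n(w_k-w_{k-1})(\rho_n-\rho_{k-1})\ge\sum_{k=2}^n(w_k-w_{k-1})(\beta_n-\beta_{k-1}).$$
The last sum equals $\sum_{k=2}^nw_k(\beta_k-\beta_{k-1})=a(n-1)$. ∎

Lemma 1 charges the time spent in abandoned trials to simulation error. The second rule does the same for the number of trials.

**Lemma 2.** *There is a constant $\kappa>0$ with the following property. For $0<\eta\le L/2$, there is a rule that visits points of $\mathfrak D$ indefinitely, receiving at each visit an arbitrary report of norm greater than $\eta$. For every $g\in\mathcal G$ and every $p$, the first $p$ points $z_j$ and reports $v_j$ satisfy*
$$\sum_{j=1}^p\|v_j-g(z_j)\|^2\ge\kappa\eta^2(p-K).$$
*Here $K\ge1$ is $O(\log(L/\eta))$ if $q=1$, and $O((L/\eta)^{q/s})$ if $q\ge2$.*

*Proof.* **Case $q\ge2$.** Divide $\mathfrak D$ into cubes of side $\delta$, each carrying $\nu=(s+1)^q$ equally spaced nodes, including its vertices. Given values at all nodes, let $v$ be their piecewise tensor-product interpolant of degree $s$. It is continuous, since its restriction to a face depends only on the nodes on that face. By Taylor's theorem, there is a constant $C'\ge1$ such that on each cube
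$$\|v-g\|\le C'\big(L\delta^s+\text{largest error at a node of the cube}\big).$$
Take $1/\delta=\lceil(4C'L/\eta)^{1/s}\rceil$. Call a report *false* if its error exceeds $\eta/(4C')$.

The rule first visits every node and stores the reports. It then repeats the following round.

1. Let $v$ interpolate the stored reports. By Brouwer's theorem, choose $x$ equal to the projection of $x-v(x)$ onto $\mathfrak D$.
2. Visit $x$ and discard the report.
3. Revisit the $\nu$ nodes of a cube containing $x$. Store the new reports and discard the old ones.

A similar use of fixed points occurs in calibrated forecasting (Kakade and Foster 2004).

At the chosen point, $v^i(x)>0$ forces $x^i=0$, and $v^i(x)<0$ forces $x^i=1$. Hence (1) gives $\langle v(x),g(x)\rangle\le0$, and so $\|g(x)\|\le\|v(x)-g(x)\|$. If none of the old reports in the cube is false, then $\|g(x)\|\le\eta/2$, which makes the report at $x$ false.

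Every complete round of $\nu+1$ visits therefore discards a false report, and no report is discarded twice. With $K=(s/\delta+1)^q+\nu$, at least $(p-K)/(\nu+1)$ of the first $p$ reports are false.

**Case $q=1$.** We use bisection with backtracking, as in Feige et al. (1994). Consider the tree of dyadic intervals down to depth $d=\lceil\log_2(L/\eta)\rceil$, and start at $[0,1]$. A round visits the endpoints and midpoint of the current interval.

If the endpoint reports have signs $(-,+)$, move to the child whose endpoint reports have those signs, or stay if at a leaf. Otherwise move to the parent, or stay if at $[0,1]$.

Call $[u,u']$ *good* if $g(u)\le0\le g(u')$, and *bad* otherwise. The interval $[0,1]$ is good. Call a round *clean* if all three errors are at most $\eta/2$. In a clean round, the signs are correct and $|g|>\eta/2$ at all three points.

A clean round at a bad interval thus moves to the parent. In a clean round at a good interval, $g(u')-g(u)>\eta$, so the interval is not a leaf and the rule moves to a good child.

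Let $\Phi$ be the number of good intervals minus the number of bad intervals on the tree path to the current interval, excluding $[0,1]$. It starts at $0$ and never exceeds $d$. A clean round raises it by one, and any other round lowers it by at most one. The first $p$ reports include at least $(p-2)/3$ complete rounds. At least $(p-3d-2)/6$ of these are not clean, so $K=3d+2$ and $\kappa=1/24$ suffice. ∎

The plan runs the rule of Lemma 2, carrying out each visit as a trial. It stops after $B$ readings and returns the location of the last one.

**Theorem 3.** *Let $0<\eta<\varepsilon\le L/2$, let $B>K$ be an integer, and put*
$$a=\frac{\varepsilon-\eta}{2+\log B},\qquad S_0=\frac{B-K}{a^{-2}+(\kappa\eta^2)^{-1}}.$$
*For every $g\in\mathcal G$, $T\ge B$ and $\lambda\in(0,1)$, the plan satisfies*
$$\Pr\{\|g(X_T)\|>\varepsilon\}\le(1-\lambda)^{-qB/2}\exp\left(-\frac{\lambda\lfloor T/B\rfloor S_0}{2\sigma^2}\right).\tag{3}$$
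*The bound also holds for non-Gaussian errors with $\mathrm E[e^{\langle u,\xi_t\rangle}\mid\text{past}]\le e^{\sigma^2\|u\|^2/2}$ for all $u$.*

*Proof.* Let $S$ be the sum of the squared errors of the $B$ readings, and let $p$ be the number of finished trials. Suppose that $\|g(X_T)\|>\varepsilon$.

If the last trial is unfinished and has $n$ readings, its average has norm at most $\beta_B\le\varepsilon-a$. That trial then contributes at least $na^2$ to $S$. Together with Lemma 1, this gives $S\ge a^2(B-p)$. Lemma 2 gives $S\ge\kappa\eta^2(p-K)$. Eliminating $p$ yields $S\ge S_0$.

Let $\zeta$ be the error of a reading multiplied by $\sqrt b/\sigma$. Given the earlier batches, $\mathrm E e^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$. Integrating over $u\sim\mathcal N(0,\lambda I_q)$ gives $\mathrm Ee^{\lambda\|\zeta\|^2/2}\le(1-\lambda)^{-q/2}$. Hence
$$\mathrm Ee^{\lambda bS/(2\sigma^2)}\le(1-\lambda)^{-qB/2},$$
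and Markov's inequality proves (3). ∎

*Proof of the left inequality in Theorem 1.* Letting $T\to\infty$ and then $\lambda\to1$ in (3) gives $I^*\ge S_0/(2\sigma^2B)$. Choose $\eta=\varepsilon\Lambda^{-2/3}$ and $B=\lceil\Lambda K\rceil$. In both cases of Lemma 2, $\log B\le\Lambda+O(\log\Lambda)$. Therefore
$$a^{-2}+(\kappa\eta^2)^{-1}\le\big(1+O(\Lambda^{-2/3})\big)\Lambda^2/\varepsilon^2.$$
Since $(B-K)/B\ge1-1/\Lambda$, the inequality follows. ∎

For these parameters, taking $\lambda=1/2$ in (3) shows that a budget of
$$T=B+O\!\left(\frac{\sigma^2\Lambda^2}{\varepsilon^2}\Big(B+\log\frac1\alpha\Big)\right)\tag{4}$$
gives failure probability at most $\alpha$. This answers Q.2. The search cost $B$ is added to $\log(1/\alpha)$, whereas for SAA on a grid the number of points multiplies it.

## 5 LIMITS ON THE SPEED OF CONVERGENCE

We now construct misleading means that follow the plan's own choices. The function that nearly explains them is selected afterwards. A standard change of measure turns such a construction into a bound on the rate.

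**Lemma 3.** *Let $\mathcal H$ be a class of continuous functions from $\mathfrak D$ to a Euclidean space, totally bounded in the supremum norm. Fix a plan and numbers $\varepsilon'>\varepsilon$ and $r\ge0$.*

*Suppose that for each $T$ there are measurable functions $\mu_t=\mu_t(x_1,\dots,x_t)$, bounded uniformly in $t$ and $T$, with the following property. For every $(x_1,\dots,x_T,X_T)$ that the plan can produce, some $g\in\mathcal H$ satisfies*
$$\|g(X_T)\|\ge\varepsilon',\qquad V_g:=\sum_{t=1}^T\|\mu_t-g(x_t)\|^2\le Tr^2.$$
*Then $\inf_{g\in\mathcal H}I(\mathcal P,g)\le r^2/(2\sigma^2)$.*

*Proof.* Take a finite $\theta$-net $\mathcal F\subset\mathcal H$ with $0<\theta<\varepsilon'-\varepsilon$. Let $\mathsf P_g$ be the law of the run under $g$. Let $\mathsf Q$ be its law when call $t$ returns $\mu_t+\xi_t$.

The events
$$E_g=\{\|g(X_T)\|>\varepsilon,\ V_g\le T(r+\theta)^2\},\qquad g\in\mathcal F,$$
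cover all outcomes. So $\mathsf Q(E_g)\ge1/|\mathcal F|$ for some $g\in\mathcal F$. Under $\mathsf Q$,
$$\log\frac{d\mathsf Q}{d\mathsf P_g}=\frac{V_g}{2\sigma^2}+\frac1{\sigma^2}\sum_{t=1}^T\langle\mu_t-g(x_t),\xi_t\rangle.$$
The last term is a martingale whose variance grows at most linearly in $T$. It exceeds $T^{2/3}$ with probability tending to zero. For large $T$, it follows that
$$\mathsf P_g(E_g)\ge\frac1{2|\mathcal F|}\exp\left(-\frac{T(r+\theta)^2}{2\sigma^2}-T^{2/3}\right).$$
One member of $\mathcal F$ satisfies this for infinitely many $T$. Let $\theta\to0$. ∎

We build the length and direction of $\mu_t$ separately. Partition $\mathfrak D$ into $m^q$ cubes of side $1/m$, called *rooms*. Points are assigned to cubes using half-open intervals, with the last interval in each coordinate closed.

The length will be zero in lightly sampled regions. Elsewhere it will grow with the logarithm of the local sample size.

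**Lemma 4.** *Let $\bar\varepsilon>0$ and $0<n_0<n_1$, and put $a=\bar\varepsilon/\log(n_1/n_0)$. There are functions $A_t=A_t(x_1,\dots,x_t)\in[0,\bar\varepsilon]$ such that the following hold for all $x_1,\dots,x_T,X\in\mathfrak D$.*

1. *The points $x_t$ with $A_t>0$ lie in at most $3^qT/n_0$ rooms.*
2. *Some $\bar\varepsilon m\sqrt q$-Lipschitz function $\phi:\mathfrak D\to[0,\bar\varepsilon]$ has $\phi(X)=\bar\varepsilon$ and $\sum_t(A_t-\phi(x_t))^2\le a^2(T+2n_1)$.*

*Proof.* Put $\psi(k)=\min\{\bar\varepsilon,\max\{0,a\log(k/n_0)\}\}$. For $u\in[0,1)^q$, partition $\mathbf R^q$ into the cubes $(z+u+[0,1)^q)/m$, $z\in\mathbf Z^q$. Let $k_t(u)$ count the points among $x_1,\dots,x_t$ in the cube containing $x_t$. Define
$$A_t=\int_{[0,1)^q}\psi(k_t(u))\,du.$$

If $A_t>0$, more than $n_0$ points lie in the room of $x_t$ and the rooms touching it. Each point is counted in this way for at most $3^q$ rooms. This proves the first claim.

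For the second, define $\phi_u$ to be constant on each cube of the shifted partition. Its value is $\bar\varepsilon$ on the cube containing $X$. On any other cube containing $n\ge1$ points, its value is the average $\bar\psi_n$ of $\psi(1),\dots,\psi(n)$. On the remaining cubes it is zero.

Since $k!\ge k^ke^{1-k}$, for $k\ge2$ we have
$$0\le\psi(k)-\bar\psi_{k-1}\le\frac a{k-1}\sum_{j<k}\log\frac kj\le a.$$
By (2), a cube that contains $n$ points but not $X$ contributes at most $a^2n$ to $\sum_t(\psi(k_t(u))-\phi_u(x_t))^2$. The cube containing $X$ contributes at most
$$a^2\sum_{1\le k\le n_1}\log^2(n_1/k)\le a^2\int_0^{n_1}\log^2(n_1/y)\,dy=2a^2n_1.$$

Set $\phi=\int\phi_u\,du$. Then $\phi(X)=\bar\varepsilon$, and Jensen's inequality gives the squared-error bound. A uniform shift separates $x$ from $x'$ with probability at most $m\sqrt q\,\|x-x'\|$, which gives the Lipschitz bound. ∎

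The directions must nearly agree with a map satisfying (1). Such a map has a root, which we keep away from the sampled points. Encoding a path as a vector field goes back to Hirsch, Papadimitriou, and Vavasis (1989). Here the path must also cross regions that have already been sampled.

**Lemma 5.** *Let $m,R\ge2$ be integers. Put $M=\lfloor\log_2m\rfloor$ if $q=1$, and $M=m^q-1$ if $q\ge2$. There is a rule assigning unit vectors $h_j=h_j(z_1,\dots,z_j)$ to any sequence $z_1,\dots,z_J\in\mathfrak D$ that meets at most $M$ rooms, with the following property. For each such sequence, some $O(mR)$-Lipschitz map $H:\mathfrak D\to\mathbf R^q$ satisfies (1), and:*

1. *$\|H\|\le1$, and $H$ has exactly one root;*
2. *$\|H(z_j)\|=1$ for every $j$;*
3. *$H(z_j)=h_j$ for all but at most $2J/R$ indices $j$.*

*Proof.* Call a room *hit* once it contains a point of the sequence.

**Case $q=1$.** Maintain a block of consecutive rooms that have not been hit, starting with all $m$ rooms. When a room of the block is hit, keep the larger remaining side. A block of $\ell$ rooms retains at least $\lfloor\ell/2\rfloor$, so the block never becomes empty.

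Set $h_j=-1$ if $z_j$ is to the left of the updated block, and $h_j=1$ if it is to the right. Let $H$ rise linearly from $-1$ to $1$ across one room of the final block and be constant on either side.

**Case $q\ge2$.** Divide each room into $R^q$ *cells*. Rescale so that the cells are unit cubes and the domain is $[0,mR]^q$.

*Step 1: from walks to maps.* Let $W$ be a walk through face-adjacent cells that starts at $c_0=[0,1]^q$ and crosses each face at most three times. We construct a map $H_W$.

Put $F^i(x)=\min\{2x^i-1,1\}$. On the faces of the cells, begin with $F/\|F\|$. This map into the unit sphere satisfies (1). It has degree one on $\partial c_0$ and degree zero on every other cell boundary.

Suppose that $W$ crosses from a cell $c$ to its neighbor $c'$ a net number $k\ne0$ of times. Alter the map in the relative interior of their common face, keeping it Lipschitz, so that the degree on $\partial c'$ increases by $k$. To do so, deform the map to be constant on a small disc, and then wrap that disc around the sphere with the required degree. The degree on $\partial c$ decreases by $k$, because the two cells orient the face oppositely.

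After all alterations, the degree is one on the boundary of the last cell of $W$ and zero on every other cell boundary. Hopf's theorem states that a degree-zero map from the boundary of a $q$-cube to the unit sphere of $\mathbf R^q$ extends to a map from the cube to that sphere (Milnor 1965). For Lipschitz boundary data, smoothing and normalizing makes the extension Lipschitz. Use such an extension in every cell except the last. In the last cell, extend linearly along rays from the center, with value zero at the center.

Up to translation, $F$ has only $2^q$ restrictions to cells, and $|k|\le3$. So only finitely many alterations and extensions are needed, and we fix them once for all walks. The Lipschitz constant of $H_W$ is then bounded in terms of $q$ alone.

The map $H_W$ satisfies (1), has norm at most one, and has exactly one root. It has norm one outside the interior of the last cell. Its restriction to a cell depends on $W$ only through the net crossings of that cell's faces. Extending $W$ therefore leaves it unchanged on every cell that the extension does not visit.

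*Step 2: moving the root.* Order the rooms as $Q_1,\dots,Q_{m^q}$ so that $c_0\subset Q_1$ and consecutive rooms share a face. Start with the trivial walk at $c_0$. We keep the end of the walk in the first room that has not been hit.

Suppose that $z_j$ hits this room, say $Q_i$. Let $Q_k$ be the next room that has not been hit. It exists because $M<m^q$.

For $\ell=0,\dots,R-1$, define *lane* $\ell$ by joining the cells with local coordinates $(\ell,\dots,\ell)$ in $Q_i,Q_{i+1},\dots,Q_k$ with straight segments of cells. A cell on lane $\ell$ has at least $q-1$ local coordinates equal to $\ell$. Since $q\ge2$, each cell lies on at most two lanes.

Choose the first lane containing the fewest of $z_1,\dots,z_{j-1}$. Extend $W$ by a shortest path inside $Q_i$ to the start of that lane, and then along the lane. Neither $Q_i$ nor $Q_k$ contains an earlier point. The number of earlier points in cells visited by the extension is therefore at most $2/R$ times the number in $Q_{i+1},\dots,Q_{k-1}$.

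Over the whole process, a room meets at most one incoming segment, one shortest path, and one outgoing segment. Each face is thus crossed at most three times, as Step 1 requires.

Set $h_j=H_W(z_j)$, after making any extension triggered by $z_j$. Let $H$ be the map of the final walk. The end of the walk is never in a hit room, so $h_j$ and $H(z_j)$ are unit vectors. They differ only if a later extension visits the cell of $z_j$. The ranges $Q_{i+1},\dots,Q_{k-1}$ of different extensions are disjoint, so this happens for at most $2J/R$ indices. Undoing the rescaling gives the Lipschitz constant $O(mR)$. ∎

*Proof of the right inequality in Theorem 1.* For a sufficiently large constant $C_1$, put
$$\bar\varepsilon=\varepsilon\Big(1+\frac1\Lambda\Big),\qquad\gamma=\frac{\varepsilon}{\Lambda^2},\qquad R=\lceil\Lambda^4\rceil,\qquad m=\left\lfloor\frac{N^{1/s}}{C_1R\Lambda^2}\right\rfloor.$$
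Take $M$ from Lemma 5, and set $n_0=3^qT/(M-1)$ and $n_1=T/\Lambda$. For both $q=1$ and $q\ge2$,
$$\log(n_1/n_0)\ge\Lambda-O(\log\Lambda).$$
The number $a$ in Lemma 4 is therefore independent of $T$ and at most $(1+O(\Lambda^{-1}\log\Lambda))\,\varepsilon/\Lambda$.

*The means.* Feed the points $x_t$ with $A_t>0$, in order, to the rule of Lemma 5. For such $t$, let $\mu_t$ be $A_t$ times the resulting unit vector. For all other $t$, let $\mu_t=0$. At the end, feed the rule $X_T$ as well. By Lemma 4, the whole sequence meets at most $M$ rooms.

Let $\phi$ and $H$ come from Lemmas 4 and 5, with $X=X_T$, and put $g_0=\phi H$. This map satisfies (1), is $O(\varepsilon mR)$-Lipschitz, and has $\|g_0\|\le\bar\varepsilon=\|g_0(X_T)\|$. Write
$$\mu_t-g_0(x_t)=(A_t-\phi(x_t))H(x_t)+(\mu_t-A_tH(x_t)).$$
The second term has norm at most $2\bar\varepsilon$, and it is nonzero for at most $2(T+1)/R\le4T/R$ indices. By Minkowski's inequality,
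$$\left(\frac1T\sum_t\|\mu_t-g_0(x_t)\|^2\right)^{1/2}\le a\sqrt{1+\frac2\Lambda}+\frac{4\bar\varepsilon}{\sqrt R}.\tag{5}$$

*Smoothing.* Extend $g_0$ to $\mathbf R^q$ by composing it with the projection onto $\mathfrak D$. Convolve with a smooth probability kernel whose radius is a sufficiently small constant times $1/(mR\Lambda^2)$. The result $g_1$ satisfies $\|g_1-g_0\|\le\gamma$. Define
$$g^i(x)=g_1^i(x)+\gamma(2x^i-1).$$
Then $g$ satisfies (1), and $\|g-g_0\|\le(1+\sqrt q)\gamma$. Its derivatives of orders $1,\dots,s$ are $O(\varepsilon(mR\Lambda^2)^s)$. Thus $g\in\mathcal G$ when $C_1$ is large enough.

For large $N$, we have $\|g(X_T)\|\ge\varepsilon(1+1/(2\Lambda))$. By (5), the hypothesis of Lemma 3 holds with
$$r=a\sqrt{1+2/\Lambda}+O(\varepsilon/\Lambda^2)\le\big(1+O(\Lambda^{-1}\log\Lambda)\big)\frac\varepsilon\Lambda.$$
The members of $\mathcal G$ are $L$-Lipschitz and have roots, so $\mathcal G$ is totally bounded by the Arzelà–Ascoli theorem. Lemma 3 now gives the bound for every plan. ∎

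*Proof of Theorem 2.* Put $\rho=7\varepsilon/L$. For large $N$, the cube $\mathfrak D$ contains $n\ge2$ disjoint open balls of radius $\rho$, with $n$ of order $N^q$.

For a fixed design, one ball contains at most $T/n$ design points. Let $x_0$ be its center and $e_1$ the first coordinate vector. Put
$$\mu_t=\tfrac L2(x_t-x_0),\qquad g_\pm(x)=\tfrac L2(x-x_0)\pm\tfrac L4(\rho-\|x-x_0\|)^+e_1.$$
Both maps belong to $\mathcal G$. At every point $X$,
$$\max_\pm\|g_\pm(X)\|\ge\max\left\{\tfrac L2\|X-x_0\|,\ \tfrac L4(\rho-\|X-x_0\|)\right\}\ge\tfrac76\varepsilon.$$
Lemma 3 applies with $r^2=(7\varepsilon/4)^2/n$.

For minimization, use $\mu_t=2\varepsilon$. Among the balls not containing $X_T$, one contains at most $T/(n-1)$ sampled points. Let $x_0$ be its center and put $f(x)=\min\{2\varepsilon,L\|x-x_0\|\}$. The optimality gap is $|f(X_T)|=2\varepsilon$, and Lemma 3 applies with $r^2=4\varepsilon^2/(n-1)$.

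When only a root is promised, use the same argument with $\mu_t=2\varepsilon e_1$ and $g=fe_1$. ∎

## 6 REMARKS AND OPEN QUESTIONS

For Lipschitz maps, uniqueness of the root does not improve the leading constant. When $s=1$, the smoothing step can be replaced by taking $g=(\phi+\gamma)H$, which has exactly one root. Theorem 1 therefore holds for that subclass too.

Theorem 1 takes $T\to\infty$ before $N\to\infty$. For $q\ge2$, the budget (4) includes a start-up cost proportional to $N^{q/s}$ up to logarithmic factors. The plan thus removes the curse of dimensionality from the rate but not from the budget needed to reach it. We have not determined the best failure probability at smaller budgets.

The implication "$\|g(X_T)\|>\varepsilon$ implies $S\ge S_0$" in Theorem 3 is deterministic. It remains valid if readings are produced by Latin hypercube or quasi-Monte Carlo sampling. The converse uses independent Gaussian errors, and we leave open the optimal rate under common random numbers with smooth sample paths.

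## REFERENCES

Chen, X., and X. Deng. 2008. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM* 55 (3).

Feige, U., P. Raghavan, D. Peleg, and E. Upfal. 1994. Computing with noisy information. *SIAM Journal on Computing* 23:1001–1018.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Gong, X.-Y., and M. Sellke. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Gretta, L., and E. Price. 2023. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.

Grossman, O., and D. Moshkovitz. 2016. Amplification and derandomization without slowdown. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*.

Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5:379–416.

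Kakade, S. M., and D. P. Foster. 2004. Deterministic calibration and Nash equilibrium. In *Proceedings of the 17th Conference on Learning Theory*.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. Minimax optimal algorithms for fixed-budget best arm identification. arXiv:2206.04646.

Milnor, J. W. 1965. *Topology from the differentiable viewpoint*. Charlottesville, VA: University Press of Virginia.

Pasupathy, R. 2009. Monte Carlo inference on sample-path roots. In *Proceedings of the 2009 INFORMS Simulation Society Research Workshop*.

Royset, J. O., and R. Szechtman. 2013. Optimal budget allocation for sample average approximation. *Operations Research* 61:762–776.

van Parys, B. P. G. 2026. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
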